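# Convergence Rate of Delayed Consensus via the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time single integrators that seek consensus through symmetric feedback gains with a common constant delay. Ballotta and Gupta showed that the rate of a closed-loop mode first decreases and then increases with its gain, so that the two extreme positive eigenvalues of the gain matrix determine the convergence rate. We give a short proof of this result, for every delay and with strict monotonicity, based on the triangle inequality.

## I. Introduction

Consensus protocols let a network of agents agree on a value through local exchanges [1]. When these exchanges take time, the speed of agreement depends on the roots of polynomials whose degree grows with the delay. For single integrators with symmetric gains and a delay of $\tau$ steps, each eigenvalue $\lambda$ of the gain matrix contributes the polynomial $z^{\tau+1}-z^\tau+\lambda$. Control design then requires understanding its largest root modulus $\rho(\lambda)$.

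The main theoretical result of Ballotta and Gupta [2, Proposition 2] states that, over the stabilizing gains, $\rho$ decreases up to a threshold and increases afterwards. Hence only two eigenvalues affect the convergence rate. They use this fact to optimize the gains, and then find numerically that sparse controllers can be the fastest.

One line of work obtains such results by examining the roots. Work [3] calculates them explicitly for double integrators without delay. Levin and May [4] determine the gains for which $\rho(\lambda)<1$. Kuruklis [5] gives a trigonometric criterion that, after rescaling, covers disks of any radius and yields the minimizer of $\rho$; see its restatement for consensus in [6, Lemma VII.1]. The proof in [2] differentiates every branch of the root locus. It treats negative, positive, and nonreal roots in turn, distinguishes even and odd delays, and ends with a trigonometric inequality and a separate check for $\tau=1$.

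A second line of work concerns general polynomials. Let $B$ be a closed convex set that contains the critical points of a polynomial $p$. Then the constants $c$ for which all roots of $p-c$ lie in $B$ form a convex set; see Stawiska [7, Lemma 2.10], who adapts an exercise of Hörmander [8, Exercise 2.1.15]. The proof applies the Gauss–Lucas theorem to $(p-c_1)^{n_1}(p-c_2)^{n_2}$ and passes from rational to real weights by a limit. When $B$ is a disk, this gives the non-strict version of Lemma 1 below, which by itself allows $\rho$ to be constant on an interval. A related convexity property of stable polynomials is discussed in [9].

In this letter, we prove the result of [2] from one observation: *a root for an intermediate gain minimizes the sum of the moduli of the polynomials for the two outer gains.* If that root were outermost, moving it toward the origin would lower the sum. The device of moving a point closer to all points of a set, to contradict minimality, is due to Fejér [10]. Our contribution is its use on this sum. It gives strict inequality directly, with no root tracking, case distinction, trigonometry, Gauss–Lucas theorem, or rational approximation.

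Section II describes the model. Section III and Appendix A contain the entire proof. Section IV, which that proof does not use, locates the threshold and gives a sufficient condition for a sparser architecture to be faster. Section V concludes.

## II. Setup

### A. System Model

We use the model of [2], with $N\ge2$ agents whose scalar states form the vector $x(k)\in\mathbb R^N$.

**Assumption 1 (Architecture and delays).** A connected undirected graph $\mathcal G_1$ on the agents is given. The architecture $\mathcal G_n$ links agents at distance at most $n$ in $\mathcal G_1$. All feedback over $\mathcal G_n$ has the same integer delay $\tau_n\ge1$, which increases with $n$.

**Assumption 2 (Feedback gains).** The gain matrix $K_n$ is real and symmetric, has zero row sums, and has nonzero off-diagonal entries only on links of $\mathcal G_n$. Its eigenvalues satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

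We drop the subscript $n$ when a single architecture is involved. The closed loop is

$$x(k+1)=x(k)-Kx(k-\tau). \tag{II.1}$$

### B. Problem Formulation

In an eigenbasis of $K$, system (II.1) splits into the scalar recursions $y_j(k+1)=y_j(k)-\lambda_jy_j(k-\tau)$. For $\lambda\in\mathbb R$, define the corresponding characteristic polynomial and its largest root modulus,

$$h(z;\lambda)\doteq z^{\tau+1}-z^\tau+\lambda,\qquad \rho(\lambda)\doteq\max\{|z|:h(z;\lambda)=0\}. \tag{II.2}$$

The first mode carries the average of the states. The others measure disagreement and determine the *convergence rate*

$$R\doteq\max_{2\le j\le N}\rho(\lambda_j). \tag{II.3}$$

A smaller $R$ means faster convergence.

**Problem 1 (Dependence on the gains).** Determine the monotonicity of $\rho$ and the eigenvalues that attain the maximum in (II.3).

## III. Control Design

### A. Stability Analysis

By [4], a real gain $\lambda$ satisfies $\rho(\lambda)<1$ exactly when

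$$0<\lambda<\bar\lambda_\tau\doteq2\sin\frac{\pi}{4\tau+2}. \tag{III.1}$$

This criterion explains the interval that appears in Proposition 1. None of our proofs uses it.

### B. Optimization of Feedback Gains

We first compare three gains. The middle one is always strictly faster than the slower of the other two.

**Lemma 1 (Intermediate gains).** For every integer $\tau\ge1$ and all real $a<\lambda<b$,

$$\rho(\lambda)<\max\{\rho(a),\rho(b)\}. \tag{III.2}$$

*Proof.* See Appendix A. ∎

This yields [2, Proposition 2].

**Proposition 1 (Convergence rate).** For every integer $\tau\ge1$, there is a threshold $\lambda_{\rm th}\in[0,\bar\lambda_\tau]$ such that $\rho$ is strictly decreasing on $[0,\lambda_{\rm th}]$ and strictly increasing on $[\lambda_{\rm th},\bar\lambda_\tau]$. Moreover, under Assumption 2,

$$R=\max\{\rho(\lambda_2),\rho(\lambda_N)\}. \tag{III.3}$$

*Proof.* The roots of a monic polynomial depend continuously on its coefficients, so $\rho$ has a minimizer $\lambda_{\rm th}$ on $[0,\bar\lambda_\tau]$. Let $a$ be any other point of this interval, and let $\lambda$ lie strictly between $a$ and $\lambda_{\rm th}$. By Lemma 1,

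$$\rho(\lambda_{\rm th})\le\rho(\lambda)<\max\{\rho(a),\rho(\lambda_{\rm th})\}=\rho(a).$$

Thus $\rho$ grows strictly as its argument moves away from $\lambda_{\rm th}$ on either side. Formula (III.3) follows from Lemma 1 because all eigenvalues in (II.3) lie in $[\lambda_2,\lambda_N]$. ∎

**Remark 1 (Role of the delay).** The argument uses only that $h(z;\lambda)=p(z)+\lambda$ with $p$ monic and nonconstant. Lemma 1 and formula (III.3) therefore hold for every characteristic polynomial of this form.

## IV. Comparison of Architectures

The specific form of $h$ is needed only to compute the threshold. Its value is known [5], [6], and we include a short derivation.

**Lemma 2 (Explicit threshold).** Let $\tau\ge1$ be an integer and $r_\tau\doteq\tau/(\tau+1)$. Then:

1. $\rho(\lambda)\ge r_\tau$ for all real $\lambda$;
2. $\rho\big(r^\tau(1-r)\big)=r$ for all $r\in[r_\tau,1)$;
3. $\lambda_{\rm th}=\tau^\tau/(\tau+1)^{\tau+1}$, and $0<\lambda_{\rm th}<\bar\lambda_\tau$.

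*Proof.* See Appendix B. ∎

The first item bounds the speed of every controller with a given delay, however many links it has. This leads to a sufficient condition for the effect observed numerically in [2].

**Corollary 1 (Sparser controllers).** Under Assumptions 1 and 2, let $m<n$. Let $L$ be the Laplacian of $\mathcal G_m$, and let $\kappa$ be the ratio of its largest to its smallest positive eigenvalue. If

$$\tau_n+1\ge \mathrm e\,\kappa\,(\tau_m+1), \tag{IV.1}$$

then there is $g>0$ such that $K_m=gL$ gives $R_m<R_n$ for every choice of $K_n$.

*Proof.* Set $\tau=\tau_m$ and choose $g$ so that the largest eigenvalue of $gL$ is $\lambda_{\rm th}$. Proposition 1 gives $R_m=\rho(\lambda_2)$, where

$$\lambda_2=\frac{\lambda_{\rm th}}{\kappa}=\frac{(1+1/\tau)^{-\tau}}{\kappa(\tau+1)}>\frac1{\mathrm e\kappa(\tau+1)}\ge\frac1{\tau_n+1}.$$

Since $0<\lambda_2\le\lambda_{\rm th}$, the intermediate value theorem provides $r\in[r_\tau,1)$ with $\lambda_2=r^\tau(1-r)$. Applying item 2 of Lemma 2 with delay $\tau_m$, and item 1 with delay $\tau_n$, we obtain

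$$R_m=r\le1-\lambda_2<\frac{\tau_n}{\tau_n+1}\le R_n.\qquad∎$$

## V. Conclusion

For single integrators with symmetric gains and a common constant delay, the two extreme positive eigenvalues of the gain matrix determine the convergence rate. The reason is that the gain enters the characteristic polynomial only through its constant term. Both this formula and the strict unimodality of $\rho$ follow from the triangle inequality, without describing how individual roots move.

## Appendix

### A. Proof of Lemma 1

The polynomials $h(\cdot;a)$ and $h(\cdot;b)$ differ by the constant $b-a$, so the triangle inequality gives

$$F(s)\doteq|h(s;a)|+|h(s;b)|\ge b-a\qquad\text{for all }s\in\mathbb C. \tag{A.1}$$

Let $z$ be a root of $h(\cdot;\lambda)$ with $|z|=\rho(\lambda)$. Then $h(z;a)=a-\lambda<0$ and $h(z;b)=b-\lambda>0$, and hence $F(z)=b-a$.

Suppose that (III.2) fails. Then every root $w$ of $h(\cdot;a)$ or $h(\cdot;b)$ satisfies $|w|\le|z|$. Also $w\ne z$, since neither polynomial vanishes at $z$. Therefore the bracket in the identity

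$$|(1-\epsilon)z-w|^2=|z-w|^2-\epsilon\big[\,|z-w|^2+|z|^2-|w|^2\,\big]+\epsilon^2|z|^2$$

is positive. For small $\epsilon>0$, the point $(1-\epsilon)z$ is thus strictly closer than $z$ to each of these finitely many roots. The modulus of a monic polynomial is the product of the distances to its roots, so

$$F\big((1-\epsilon)z\big)<F(z)=b-a,$$

which contradicts (A.1). ∎

### B. Proof of Lemma 2

**Lower bound.** The Gauss–Lucas theorem [11, Theorem 2.1.1] states that the critical points of a nonconstant complex polynomial lie in the convex hull of its roots. The derivative $z^{\tau-1}((\tau+1)z-\tau)$ of $h(z;\lambda)$ vanishes at $r_\tau$. Hence $r_\tau\le\rho(\lambda)$.

**Dominant real root.** For $r\in[r_\tau,1)$, direct multiplication gives

$$h\big(ru;\,r^\tau(1-r)\big)=r^\tau(u-1)\Big(ru^\tau-(1-r)\sum_{k=0}^{\tau-1}u^k\Big).$$

This vanishes at $u=1$. It does not vanish for $|u|>1$, because then

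$$(1-r)\Big|\sum_{k=0}^{\tau-1}u^k\Big|<(1-r)\tau|u|^\tau\le r|u|^\tau.$$

The largest root modulus in the variable $z=ru$ is therefore $r$.

**Threshold.** By the first two items, $\lambda_*\doteq r_\tau^\tau(1-r_\tau)=\tau^\tau/(\tau+1)^{\tau+1}$ minimizes $\rho$ over $\mathbb R$. The inequality $\sin t\ge2t/\pi$ on $[0,\pi/2]$ gives

$$0<\lambda_*<\frac1{\tau+1}<\frac2{2\tau+1}\le\bar\lambda_\tau.$$

By Proposition 1, the only minimizer of $\rho$ on $[0,\bar\lambda_\tau]$ is $\lambda_{\rm th}$. Hence $\lambda_{\rm th}=\lambda_*$. ∎
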